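# Randomized Mechanisms with Predictions for Egalitarian Obnoxious Facility Location with Candidate Locations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the placement of an obnoxious facility at one of $m$ candidate locations so as to maximize the minimum utility of $n$ strategic agents. Fang, Fang, Liu, Nong and Voudouris showed that deterministic strategy-proof mechanisms with predictions have unbounded robustness for this objective. We determine how far randomization improves on this, with strategy-proofness and the objective both taken in expectation. On the real line with $n\ge m$, the optimal trade-off between consistency $\alpha$ and robustness $\beta$, in the worst case over candidate sets, is exactly $1/\alpha+(m-1)/\beta=1$. For $m>n$, the coefficient $m-1$ becomes $n$ in our upper bound and $n-1$ in our lower bound. Hence the best approximation ratio without predictions is $m$ if $n\ge m$, and lies in $[n,n+1]$ otherwise. The best previous lower bound was $3/2$. For any fixed finite set of non-isolated candidates in any metric space, we also characterize by linear constraints the guarantees that can be achieved for all $n$. The resulting ratio is $m$ on trees and in Euclidean spaces. For equally spaced candidates on a cycle, it is $2$ if $m$ is even and $m$ if $m$ is odd.

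**Keywords** Mechanism design with predictions · Obnoxious facility · Candidate locations · Minimum utility · Randomization

## 1 Introduction

A mechanism with predictions receives unreliable advice together with the agents' reports. It is judged by its approximation ratio when the advice is correct, called *consistency*, and by its ratio under arbitrary advice, called *robustness* [14]. The basic question is which pairs of values are compatible with strategy-proofness.

Fang et al. [7] studied this question for deterministic mechanisms that place one facility at a candidate location on the real line. They obtained bounded trade-offs for three of their four objectives. The fourth is the *minimum utility* for an obnoxious facility, that is, the distance from the facility to the nearest agent. Here their result is purely negative: robustness is unbounded even with two agents and two candidates [7, Theorem 7].

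This impossibility depends on determinism, since a uniformly random choice among $m$ candidates is an $m$-approximation. But that lottery ignores the reports. One would expect a mechanism that reads them to do much better, particularly on the line, where many lotteries can be implemented truthfully.

We show that it cannot. When $n\ge m$, the uniform lottery has the best possible worst-case ratio, and mixing it with the prediction gives the entire optimal trade-off. We then identify the finite candidate sets on which reports remain useful as the population grows. For this objective, the results address the questions in [7] about randomization and about trees and cycles.

### 1.1 Related Work

**Mechanisms with Predictions.** Agrawal et al. [1] and Xu and Lu [17] brought predictions into mechanism design. For a desirable facility on the line under the maximum cost, Balkanski et al. [3] found the optimal randomized trade-off by mixing a mechanism that follows the prediction with one that ignores it. Our upper bound uses a mixture of the same kind. Istrate and Bonchis [12] studied obnoxious facilities with predictions under the social utility.

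**Obnoxious Facility Location Games.** Cheng et al. [5] introduced approximate mechanism design for an obnoxious facility. For the minimum utility on a segment, Feigenbaum and Sethuraman [8] proved that deterministic mechanisms have unbounded ratio and that randomized mechanisms cannot beat $3/2$. Chan et al. [4] showed that the uniform lottery on a segment is an $O(\sqrt n)$-approximation. To our knowledge, these are the best earlier randomized bounds, and no stronger lower bound was known for any other candidate set. Li et al. [13] give an $\Omega(\sqrt n)$ bound in a different model, with several facilities, public agent locations and group strategy-proofness. Candidate locations for desirable facilities are studied in [9, 16].

**Techniques.** Like the proof of [7, Theorem 7], our lower bounds put agents at very different small distances from the candidates. Using Ramsey's theorem to make an algorithm depend only on the order of its inputs is a known method [6, 15]. The small influence of one member of a large random population is also well known [2]. Our upper bound uses a well-separated set of points, as is common in clustering [11].

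### 1.2 Our Contribution

**Worst-Case Candidate Sets.** For every compact candidate set on the line, on a tree or in a Euclidean space, we give group strategy-proof mechanisms attaining
$$\frac1\alpha+\frac{\min\{m,n+1\}-1}{\beta}=1$$
(Theorem 1). Our main result (Theorem 2) is that a guarantee valid for all $m$-point candidate sets on the line must satisfy
$$\frac1\alpha+\frac{\min\{m,n\}-1}{\beta}\le 1 .$$
It applies to all mechanisms that are strategy-proof in expectation, without anonymity or continuity assumptions. The bounds coincide for $n\ge m$. For $m>n$, an additive gap of one remains. In particular, the $O(\sqrt n)$ guarantee for a segment [4] does not extend to general candidate sets.

**Fixed Candidate Sets.** Theorem 2 uses exponentially spaced candidates. Theorem 3 shows that *every* finite candidate set on the line approaches the same trade-off as $n$ grows, with an explicit error term. For equally spaced candidates, polynomially many agents suffice.

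Theorem 4 covers finite sets of non-isolated candidates in arbitrary metric spaces. Any guarantee achievable for infinitely many $n$ is achievable by a mechanism in which no agent's expected utility depends on the reports. This gives exact trade-offs for trees, Euclidean spaces, cycles and $\ell_1$ grids (Corollary 1).

### 1.3 Paper Organization

Section 2 describes the model. Section 3 treats worst-case candidate sets, and Section 4 treats fixed ones. Section 5 lists open problems.

## 2 Preliminaries

Let $(V,d)$ be a metric space, and let $M\subseteq V$ be a compact set of candidates with $m=|M|\ge2$, possibly infinite. Trees and cycles are finite networks that include the interior points of their edges. There are $n\ge2$ agents with private locations $\mathbf x=(x_1,\dots,x_n)\in V^n$.

**Minimum utility.** For $y\in M$, let
$$MU(\mathbf x,y)=\min_i d(x_i,y),\qquad OPT=\max_{y\in M}MU(\mathbf x,y).$$
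The function $MU(\mathbf x,\cdot)$ is $1$-Lipschitz. A *lottery* is a probability distribution $P$ on $M$. An agent at $z$ has utility $u(z,P)=\mathbb E_{y\sim P}\,d(z,y)$, and the objective value is $MU(\mathbf x,P)=\mathbb E_{y\sim P}\,MU(\mathbf x,y)$.

**Strategyproofness.** A mechanism maps a profile $\mathbf x$ and a prediction $\hat o\in M$ to a lottery $f(\mathbf x,\hat o)$. It may depend on $M$ and $n$. It is *strategy-proof* (SP) if
$$u(x_i,f(\mathbf x,\hat o))\ge u\big(x_i,f((x_i',\mathbf x_{-i}),\hat o)\big)$$
for all $\mathbf x,\hat o,i$ and $x'_i$. It is *group strategy-proof* (GSP) if no joint misreport strictly benefits every member of a coalition. It is *anonymous* if permuting the reports leaves the lottery unchanged.

**Consistency and robustness.** A mechanism is *$\alpha$-consistent* if $MU(\mathbf x,f(\mathbf x,\hat o))\ge OPT/\alpha$ whenever $\hat o$ is optimal. It is *$\beta$-robust* if $MU(\mathbf x,f(\mathbf x,\hat o))\ge OPT/\beta$ always. We take $1\le\alpha\le\beta<\infty$. Setting $\alpha=\beta$ recovers the problem without predictions. The prediction has *error at most $\delta$* if $d(\hat o,o)\le\delta\cdot OPT$ for some optimal $o$.

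In our lower bounds the prediction is fixed. We then write $f(\mathbf x)$ for $f(\mathbf x,\hat o)$, and put
$$q(\hat o)=1/\alpha,\qquad q(c)=1/\beta\quad\text{for }c\ne\hat o.$$

**Two elementary facts.** If $MU(\mathbf x,y)\le\eta\cdot OPT$ for every candidate $y$ outside a set $C$, then
$$MU(\mathbf x,P)\le (P(C)+\eta)\cdot OPT.\tag{1}$$
Next, let $p_1,\dots,p_k$ be a probability distribution on real numbers $c_1<\dots<c_k$. Put $U_i=\sum_jp_j|c_i-c_j|$ and $F_j=p_1+\dots+p_j$, with $F_0=0$. Then
$$U_{j+1}-U_j=(c_{j+1}-c_j)(2F_j-1).\tag{2}$$

## 3 Worst-Case Candidate Sets

### 3.1 Upper Bound

We first select a small set $Z\subseteq M$. If $m\le n+1$, let $Z=M$. Otherwise, list the pairwise distances of each $(n+1)$-tuple of candidates in nondecreasing order, and let $Z$ be a tuple whose list is lexicographically largest. Such a tuple exists, because it is obtained by successively maximizing finitely many continuous functions on a compact set. Its points are distinct. In both cases, $|Z|=r:=\min\{m,n+1\}$.

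> **Mechanism 1**
>
> **Input:** A profile $\mathbf x$; candidates $M$; a prediction $\hat o\in M$; $\gamma\in[0,1)$.
>
> **Output:** A random facility location.
>
> With probability $\gamma$, **return** $\hat o$. Otherwise, **return** a uniformly random point of $Z$.

The analysis uses Ptolemy's inequality,
$$d(o,w)\,d(z,z')\le d(o,z)\,d(w,z')+d(o,z')\,d(w,z).$$
It holds for any four points of a CAT(0) space [10], and hence on the line, on trees and in Euclidean spaces.

**Lemma 1** *If $V$ satisfies Ptolemy's inequality, then $\sum_{z\in Z}MU(\mathbf x,z)\ge OPT$ for every profile $\mathbf x$.*

*Proof* Write $g=MU(\mathbf x,\cdot)$ and $G=\sum_{z\in Z}g(z)$. Suppose that $g(o)>G$ for some $o\in M$. Then $o\notin Z$, so $|Z|=n+1$. Two distinct points $z,z'\in Z$ therefore have a common nearest agent, located at $w$, say. Name them so that $d(o,z)\ge d(o,z')$, and let $\ell=d(z,z')\le g(z)+g(z')$.

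For $v\in Z\setminus\{z,z'\}$, we have
$$d(o,v)\ge g(o)-g(v)>G-g(v)\ge g(z)+g(z')\ge\ell .$$
Ptolemy's inequality gives
$$g(o)\,\ell\le d(o,w)\,\ell\le d(o,z)\big(g(z')+g(z)\big)<d(o,z)\,g(o),$$
so $d(o,z)>\ell$ as well.

Now replace $z'$ by $o$. One of the removed distances is $\ell$, and every added distance exceeds $\ell$. The sorted list thus increases lexicographically, contradicting the choice of $Z$. □

**Theorem 1** *Let $V$ be the line, a tree or a Euclidean space, and let $r=\min\{m,n+1\}$. Mechanism 1 is anonymous, GSP, $\alpha$-consistent and $\beta$-robust, where*
$$\alpha=\frac{r}{1+(r-1)\gamma},\qquad\beta=\frac r{1-\gamma},\qquad\text{and hence}\qquad\frac1\alpha+\frac{r-1}\beta=1 .$$
*With prediction error at most $\delta$, its ratio is at most $\big(\gamma\max\{1-\delta,0\}+(1-\gamma)/r\big)^{-1}$.*

*Proof* The output does not depend on the reports, so the mechanism is anonymous and GSP. By Lemma 1, its value is at least $\gamma\, MU(\mathbf x,\hat o)+(1-\gamma)OPT/r$. The Lipschitz property gives $MU(\mathbf x,\hat o)\ge\max\{1-\delta,0\}\,OPT$. All three bounds follow. □

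### 3.2 Lower Bound

**Theorem 2** *Let $m,n\ge2$ be integers, $k=\min\{m,n\}$ and $\varepsilon\in(0,1]$. There is a set $M\subset\mathbb R$ of $m$ candidates on which every $\alpha$-consistent, $\beta$-robust SP mechanism for $n$ agents satisfies*
$$\frac1\alpha+\frac{k-1}\beta\le1+\varepsilon .$$
*In particular, $\beta\ge k/(1+\varepsilon)$.*

The idea is to put one agent very close to each of $k$ candidates. The optimal candidate is the one whose agent is least close, and it needs probability about $1/\beta$ or more. We make the candidates optimal in turn, from left to right. When the optimum passes from the $j$-th candidate to the next, strategy-proofness keeps the total probability of the first $j$ almost unchanged. The required probabilities therefore add up.

*Proof* Put $K=1+2k^2/\varepsilon$ and $\eta=\varepsilon/(16k^2)$. Let $c_1=0$, and let $c_j=K^{j-2}$ for $2\le j\le k$.

By the finite Ramsey theorem, there is an integer $L$ with the following property. Whenever the $k$-subsets of $\{1,\dots,L\}$ are colored with $(\lfloor c_k/\eta\rfloor+1)^{k\cdot k!}$ colors, some $(k+1)$-set has all its $k$-subsets of the same color.

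Let $C_1\subset[-\eta^{L+1},0]$ consist of $0$ and $m-k$ other points. Let $C_j=\{c_j\}$ for $j\ge2$, and set $M=\bigcup_jC_j$. Fix a mechanism $f$ as in the statement, and fix the prediction $\hat o=c_k$.

**The profiles.** For a vector $t=(t_1,\dots,t_k)$ of distinct elements of $\{1,\dots,L\}$, define $\mathbf x(t)$ by
$$x_1=\eta^{t_1},\qquad x_j=c_j-\eta^{t_j}\quad(2\le j\le k),\qquad x_j=\tfrac12\quad(j>k).$$
Let $p_j(t)$ be the probability that $f(\mathbf x(t))$ assigns to $C_j$. Define $U_i(t)$ and $F_j(t)$ from these probabilities as in (2).

Every $y\in C_i$ has minimum utility between $\eta^{t_i}$ and $2\eta^{t_i}$. If $t_j$ is the smallest entry of $t$, then every candidate outside $C_j$ has minimum utility at most $2\eta\cdot OPT$. When $j=k$, the prediction is correct. Thus (1) gives
$$p_j(t)\ge q(c_j)-2\eta\qquad\text{whenever }t_j=\min_it_i.\tag{3}$$

For any of these profiles $t$, and any location $z$ within $\eta$ of $c_i$, we have $|u(z,f(\mathbf x(t)))-U_i(t)|\le2\eta$. Applying agent $i$'s incentive constraint in both directions gives
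$$|U_i(t)-U_i(t')|\le4\eta\qquad\text{if }t,t'\text{ differ only in entry }i.\tag{4}$$

**Reduction to orders.** Let $S$ be a $k$-subset of $\{1,\dots,L\}$, and let $\sigma$ be an ordering of the agents $1,\dots,k$. Let $t(S,\sigma)$ assign the elements of $S$, in increasing order, to the agents as they are listed in $\sigma$. Color $S$ by the vector
$$\big(\lfloor U_i(t(S,\sigma))/\eta\rfloor\big)_{i,\sigma}.$$
Since $0\le U_i\le c_k$, there is a set $H=\{h_1<\dots<h_{k+1}\}$ whose $k$-subsets all have the same color. Fix one such subset $S_0$, and write $p_j(\sigma)$, $F_j(\sigma)$ and $U_i(\sigma)$ for the values at $t(S_0,\sigma)$.

We claim that if $\sigma'$ arises from $\sigma$ by swapping two adjacent agents, then
$$|U_i(\sigma)-U_i(\sigma')|\le6\eta\qquad\text{for each of the two swapped agents }i.\tag{5}$$
By symmetry between $\sigma$ and $\sigma'$, suppose that $i$ has position $s$ in $\sigma$ and position $s+1$ in $\sigma'$. The vectors
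$$t(H\setminus\{h_{s+2}\},\sigma)\qquad\text{and}\qquad t(H\setminus\{h_s\},\sigma')$$
differ only in entry $i$, which changes from $h_s$ to $h_{s+2}$. By (4), their values of $U_i$ differ by at most $4\eta$. Replacing either subset by $S_0$ changes $U_i$ by at most $\eta$. This proves (5).

**Moving the optimum to the right.** For $1\le j\le k$, let
$$\sigma_j=(j,\,j-1,\dots,1,\;j+1,\,j+2,\dots,k).$$
For $j<k$, we obtain $\sigma_{j+1}$ from $\sigma_j$ by swapping agent $j+1$ successively with agents $1,2,\dots,j$.

Consider the swap with agent $i\le j$. By (5), both $U_{j+1}$ and $U_i$ change by at most $6\eta$. Every lottery satisfies $|U_j-U_i|\le c_j-c_i\le c_j$, so $U_j$ changes by at most $6\eta+2c_j$. Summing over the $j$ swaps and using (2), we get
$$|F_j(\sigma_j)-F_j(\sigma_{j+1})|\le\frac{j(12\eta+2c_j)}{2(c_{j+1}-c_j)}\le k\Big(6\eta+\frac1{K-1}\Big).\tag{6}$$
The last step uses $c_{j+1}-c_j\ge\max\{1,(K-1)c_j\}$.

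**Summing up.** Agent $j$ comes first in $\sigma_j$, so (3) applies to $p_j(\sigma_j)$. Together with (6), this yields
$$\begin{aligned}
\frac1\alpha+\frac{k-1}\beta&\le2k\eta+\sum_{j=1}^k\big(F_j(\sigma_j)-F_{j-1}(\sigma_j)\big)\\
&=2k\eta+1+\sum_{j=1}^{k-1}\big(F_j(\sigma_j)-F_j(\sigma_{j+1})\big)\\
&\le1+8k^2\eta+\frac{k^2}{K-1}=1+\varepsilon .
\end{aligned}$$
The bound on $\beta$ follows from $\alpha\le\beta$. □

Letting $\varepsilon\to0$ shows that Mechanism 1 gives the optimal worst-case trade-off whenever $n\ge m$. All agents in the proof lie between the two extreme candidates, so restricting them to that interval does not help.

## 4 Fixed Candidate Sets

We now fix a finite set $M=\{c_1,\dots,c_m\}$ of diameter $D$, none of whose points is isolated in $V$. We show that a large population can take the place of exponential spacing.

Let $A\subset V\setminus M$ be finite and nonempty, and let $\eta\in(0,1)$. Extend the indices periodically, so that $c_{t+m}=c_t$. Choose points $y_1,y_2,\dots$ whose distances $e_t=d(y_t,c_t)$ are positive and satisfy
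$$e_1<\min\Big\{d(A,M),\ \tfrac12\min_{1\le i<j\le m}d(c_i,c_j)\Big\},\qquad e_{t+1}\le\eta e_t .$$
These choices do not depend on $n$.

For $t\le n$, define a random profile $X^t$ as follows. Draw a uniformly random permutation $\pi$ of the agents. Put agent $\pi(s)$ at $y_s$ for each $s\le t$, and place the remaining agents independently and uniformly in $A$. Given a mechanism $f$ and a fixed prediction, let $P^t=\mathbb E f(X^t)$ be the average lottery.

**Lemma 2** *Let $f$ be SP, $\alpha$-consistent and $\beta$-robust, and let $m\le t\le n/2-1$. Then*

(a) $P^t(c_{t+1})\ge q(c_{t+1})-\eta$;

(b) $u(a,P^{t+1})\le u(a,P^t)+D\sqrt{|A|/n}$ *for every* $a\in A$.

*Proof* (a) In every realization of $X^t$, the minimum utilities of the candidates $c_{t-m+1},\dots,c_t$ are $e_{t-m+1},\dots,e_t$, respectively. Hence $c_{t+1}=c_{t-m+1}$ is optimal, and every other candidate has value at most $\eta\cdot OPT$. Apply (1) and average.

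(b) Obtain $Y$ from $X^{t+1}$ by moving agent $\pi(t+1)$ to $a$. In $Y$, this agent could report $y_{t+1}$. Strategy-proofness therefore gives
$$u(a,P^{t+1})\le\mathbb E\,u(a,f(Y)).$$

We compare $Y$ with $X^t$, conditioning on $\pi(1),\dots,\pi(t)$. In $X^t$, the other $n-t$ locations are uniform on $A^{n-t}$. In $Y$, they have density $|A|N_a/(n-t)$ with respect to that distribution, where $N_a$ counts the entries equal to $a$. Under the uniform distribution, this density has mean $1$ and variance $(|A|-1)/(n-t)$.

By the Cauchy–Schwarz inequality, the total variation distance between $Y$ and $X^t$ is at most
$$\tfrac12\sqrt{|A|/(n-t)}\le\sqrt{|A|/n}.$$
The values of $u(a,\cdot)$ lie in an interval of length $D$, so (b) follows. □

### 4.1 The Real Line

**Theorem 3** *Let $M=\{c_1<\dots<c_m\}\subset\mathbb R$, and put $\Lambda=\sum_{j<m}D/(c_{j+1}-c_j)$. For $n\ge8m$, every $\alpha$-consistent, $\beta$-robust SP mechanism satisfies*
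$$\frac1\alpha+\frac{m-1}\beta\le1+\frac{\Lambda m^{3/2}}{\sqrt n}.$$

*Proof* Let $\ell_j=c_{j+1}-c_j$ for $j<m$. Take $0<\eta<\min\{1,\min_j\ell_j\}$ and $A=\{c_j+\eta:1\le j\le m\}$. Define $U_j^t$ and $F_j^t$ from $P^t$ as in (2). Put
$$\theta=D\sqrt{m/n}+2\eta,\qquad R=\lfloor n/(2m)\rfloor-1\ge n/(4m).$$

For $m\le t<(R+1)m$, Lemma 2(b) shows that $\Delta_j^t:=U_j^t-U_j^{t+1}+\theta$ is nonnegative. Summing over this range of $t$, we get
$$\sum_t\Delta_j^t\le D+Rm\theta.\tag{7}$$
Moreover, (2) gives
$$2\ell_j(F_j^t-F_j^{t+1})=\Delta_{j+1}^t-\Delta^t_j\le\Delta_{j+1}^t.$$
For each $s\in\{1,\dots,R\}$, Lemma 2(a) now yields
$$\begin{aligned}
\frac1\alpha+\frac{m-1}\beta-m\eta&\le\sum_{j=1}^mP^{sm+j-1}(c_j)\\
&=1+\sum_{j<m}\big(F_j^{sm+j-1}-F_j^{sm+j}\big)\le1+\sum_{j<m}\frac{\Delta_{j+1}^{sm+j-1}}{2\ell_j}.
\end{aligned}$$
Average over $s$, use nonnegativity and (7), and let $\eta\to0$. We obtain
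$$\frac1\alpha+\frac{m-1}\beta\le1+\frac\Lambda2\Big(\frac1R+\frac{m^{3/2}}{\sqrt n}\Big).$$
Finally, $1/R\le4m/n\le m^{3/2}/\sqrt n$, since $mn\ge16$. □

For equally spaced candidates, $\Lambda=(m-1)^2$. The error term is then at most $\varepsilon\in(0,1]$ once $n\ge m^7/\varepsilon^2$.

### 4.2 General Metric Spaces

Call two lotteries $P,Q$ *equivalent* if $u(z,P)=u(z,Q)$ for all $z\in V$. A mechanism can choose freely among equivalent lotteries without affecting incentives.

> **Mechanism 2**
>
> **Input:** A profile $\mathbf x$; a prediction $\hat o$; pairwise equivalent lotteries $(P_c)_{c\in M}$, which may depend on $\hat o$ but not on $\mathbf x$.
>
> **Output:** A random facility location.
>
> **if** $\hat o$ is optimal for $\mathbf x$ **then** let $o=\hat o$; **else** let $o$ be the optimal candidate of least index.
>
> **return** a sample from $P_o$.

For guarantees that hold for all population sizes, no other mechanisms are needed.

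**Theorem 4** *Let $M$ be a finite set of non-isolated points in a metric space. The following statements are equivalent.*

(i) *For infinitely many $n$, there is an $\alpha$-consistent, $\beta$-robust SP mechanism.*

(ii) *For each $\hat o\in M$, there are pairwise equivalent lotteries $(P_c)_{c\in M}$ with $P_{\hat o}(\hat o)\ge1/\alpha$ and $P_c(c)\ge1/\beta$ for all $c$.*

(iii) *For every $n$, there is an anonymous, $\alpha$-consistent, $\beta$-robust GSP mechanism.*

*Proof* Assume (ii) and use Mechanism 2. It is anonymous, no report affects any agent's utility, and its value is at least $P_o(o)\cdot OPT$. This gives (iii), which clearly implies (i).

Now assume (i), and fix $\hat o$. Choose $A\subset V\setminus M$ so that the vectors $(d(a,c))_{c\in M}$, for $a\in A$, form a basis of the span of
$$\{(d(z,c))_{c\in M}:z\in V\setminus M\}\subseteq\mathbb R^m .$$
Two lotteries with equal utilities on $A$ have equal utilities on $V\setminus M$. This set is dense in $V$, so they are equivalent.

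Fix $\eta$ and the points $y_t$. For each $n$ in (i), let $P^t_n$ denote the lotteries of Lemma 2. By compactness and diagonalization, there is a subsequence of these $n$ along which $P_n^t$ converges for every $t\ge m$. Call the limit $Q^t$. Lemma 2 gives
$$Q^t(c_{t+1})\ge q(c_{t+1})-\eta,\qquad u(a,Q^{t+1})\le u(a,Q^t)\quad(a\in A).$$
Each sequence $u(a,Q^t)$ is nonincreasing and nonnegative, so it has a limit $\varphi(a)$.

For $1\le j\le m$, let $P_{c_j}$ be a limit point of $(Q^{sm+j-1})_{s\ge1}$. Then $P_{c_j}(c_j)\ge q(c_j)-\eta$, and $u(a,P_{c_j})=\varphi(a)$ for all $a\in A$. These lotteries are therefore pairwise equivalent. Equivalence is a closed condition, so a further limit along $\eta\to0$ proves (ii). □

Equivalence can be tested on the set $A$, which has at most $m$ points. Thus (ii) is a finite system of linear constraints. We solve it for four types of spaces.

**Corollary 1** *For a finite candidate set $M$, define $\kappa$ as follows.*

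| Space and candidates | $\kappa$ |
|---|---|
| A tree or a Euclidean space | $m$ |
| A cycle, with exactly $s$ candidates whose antipodes are not candidates | $\min\{m,s+2\}$ |
| A grid $M=M_1\times\dots\times M_h$ in $(\mathbb R^h,\ell_1)$ | $\max_i\lvert M_i\rvert$ |

*There are $\alpha$-consistent, $\beta$-robust SP mechanisms for all $n$ if and only if*
$$\frac1\alpha+\frac{\kappa-1}\beta\le1.\tag{8}$$

*Proof* For necessity, we derive (8) from the lotteries $P_c$ of Theorem 4(ii).

For sufficiency, it is enough to find pairwise equivalent lotteries $Q_c$ with $Q_c(c)\ge1/\kappa$. Indeed, (8) and $\alpha\le\beta$ imply $\kappa\le\beta$. Drawing from $Q_c$ with probability $\kappa/\beta$, and choosing $\hat o$ otherwise, then gives lotteries that satisfy (ii).

**Trees and Euclidean spaces.** Here equivalent lotteries are equal. On a tree, the derivative of $u(\cdot,P)$ at $c$ into a component $B$ of $V\setminus\{c\}$ is $1-2P(B)$. These derivatives determine $P(c)$. In a Euclidean space, $\sum_c(P(c)-Q(c))\|z-c\|$ is differentiable at $z=c$ only if $P(c)=Q(c)$.

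Hence all $P_c$ coincide, and $\sum_cq(c)\le1$. For sufficiency, let every $Q_c$ be uniform on $M$.

**Cycles.** Let $\bar c$ be the antipode of $c$, and call a candidate $c$ *paired* if $\bar c\in M$. The slope of $u(\cdot,P)$ jumps by $2b(c)$ at $c$, where $b(c)=P(c)-P(\bar c)$. Equivalent lotteries therefore have the same function $b$. In particular, they agree on each unpaired candidate, and so they give the same total probability $W$ to the paired candidates. If no candidate is paired, we conclude as above.

Otherwise, choose an antipodal pair $\{c,\bar c\}\subseteq M$, containing $\hat o$ if $\hat o$ is paired. Then
$$2P_c(c)-b(c)=P_c(c)+P_c(\bar c)\le W,\qquad 2P_{\bar c}(\bar c)+b(c)=P_{\bar c}(c)+P_{\bar c}(\bar c)\le W .$$
Adding these gives $q(c)+q(\bar c)\le W$. The $q$-values of the $s$ unpaired candidates sum to at most $1-W$. This proves (8) with $\kappa=s+2$.

Conversely, for $v\in M$, let $Q_v$ be uniform on the unpaired candidates together with one antipodal pair, chosen to contain $v$ if $v$ is paired. These lotteries are equivalent, because $d(z,c)+d(z,\bar c)$ always equals half the circumference.

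**Grids.** The utility is a sum of one-dimensional utilities. Varying one coordinate and reading off the slope jumps shows that lotteries are equivalent exactly when their coordinate marginals agree.

Take a coordinate $i$ with $|M_i|=\kappa$. The common marginal of the $P_c$ gives at least $1/\alpha$ to the $i$-th coordinate of $\hat o$, and at least $1/\beta$ to every other value. This proves (8).

Conversely, for each $i$, fix a list of length $\kappa$ that contains every element of $M_i$, with repetitions if needed. Given $c$, reorder the lists so that their first entries form $c$. Let $Q_c$ choose a position uniformly at random and return the point formed by the entries in that position. Its marginals do not depend on $c$, and $Q_c(c)\ge1/\kappa$. □

**Example 1** Place $m$ equally spaced candidates on a cycle. If $m$ is even, all of them are paired, and the best ratio valid for all $n$ is $2$. It is attained by tossing a fair coin between an optimal candidate and its antipode. If $m$ is odd, no candidate is paired, and the best such ratio is $m$.

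## 5 Conclusions and Open Problems

Randomization makes the minimum utility approximable with candidate locations. On the line with $n\ge m$, however, the reports do not improve the worst-case trade-off at all. For a fixed finite set of non-isolated candidates and unboundedly many agents, they help only through choices among lotteries that all agents value equally. Three questions remain.

1. For $m>n$, what is the exact worst-case ratio on the line within $[n,n+1]$?
2. How many agents are needed to force a ratio close to $m$ for equally spaced candidates on the line? Theorem 3 gives $O(m^7)$ for fixed relative accuracy, whereas exponential spacing needs only $m$.
3. Can a prediction of the whole profile improve the trade-off? It cannot improve the best robustness, since fixing any prediction leaves a mechanism without predictions.

## References

1. Agrawal, P., Balkanski, E., Gkatzelis, V., Ou, T., Tan, X.: Learning-augmented mechanism design: Leveraging predictions for facility location. In: EC, pp. 497–528 (2022)
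2. Al-Najjar, N.I., Smorodinsky, R.: Pivotal players and the characterization of influence. J. Econ. Theory **92**(2) (2000)
3. Balkanski, E., Gkatzelis, V., Shahkarami, G.: Randomized strategic facility location with predictions. arXiv:2409.07142 (2024)
4. Chan, H., Lin, J., Wang, C.: Obnoxious facility location problems: Strategyproof mechanisms optimizing $L_p$-aggregated utilities and costs. arXiv:2512.18620 (2025)
5. Cheng, Y., Yu, W., Zhang, G.: Strategy-proof approximation mechanisms for an obnoxious facility game on networks. Theor. Comput. Sci. **497** (2013)
6. Correa, J., Dütting, P., Fischer, F., Schewior, K.: Prophet inequalities for i.i.d. random variables from an unknown distribution. In: EC (2019)
7. Fang, J., Fang, Q., Liu, W., Nong, Q., Voudouris, A.A.: Mechanism design with predictions for facility location games with candidate locations. J. Comb. Optim. (2025). doi:10.1007/s10878-025-01310-6
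8. Feigenbaum, I., Sethuraman, J.: Strategyproof mechanisms for one-dimensional hybrid and obnoxious facility location models. arXiv:1412.3414 (2014)
9. Feldman, M., Fiat, A., Golomb, I.: On voting and facility location. In: EC, pp. 269–286 (2016)
10. Foertsch, T., Lytchak, A., Schroeder, V.: Nonpositive curvature and the Ptolemy inequality. Int. Math. Res. Not. (2007)
11. Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci. **38** (1985)
12. Istrate, G., Bonchis, C.: Mechanism design with predictions for obnoxious facility location. arXiv:2212.09521 (2022)
13. Li, F., Plaxton, C.G., Sinha, V.B.: The obnoxious facility location game with dichotomous preferences. arXiv:2109.05396 (2021)
14. Lykouris, T., Vassilvitskii, S.: Competitive caching with machine learned advice. J. ACM **68**(4) (2021)
15. Moran, S., Snir, M., Manber, U.: Applications of Ramsey's theorem to decision tree complexity. J. ACM **32**(4) (1985)
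16. Tang, Z., Wang, C., Zhang, M., Zhao, Y.: Mechanism design for facility location games with candidate locations. arXiv:2010.09640 (2020)
17. Xu, C., Lu, P.: Mechanism design with predictions. In: IJCAI, pp. 571–577 (2022)
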